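# Which Weak Pareto Boundary Captures the Archive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak Pareto boundary (WPB) of a multi-objective problem shelters poor solutions that are hard to dominate. Its hindrance has been measured one solution at a time, under uniform sampling of the objective space. This paper asks which WPB, if any, ends up holding the non-dominated archive when solutions are sampled in the decision space. The question is answered for generic smooth problems in which each objective is strongly convex in its own subset of the variables. A set of $\nu$ suitably linked objectives involving $n_I$ variables has density $(\nu-1)/n_I$. Let $\rho$ be the largest density, and $k$ the largest number of densest sets with pairwise disjoint variables. After $N$ evaluations, the archive has expected size $\Theta(N^{2\rho/(1+\rho)}(\ln N)^{k-1})$, and it concentrates on the boundaries indexed by unions of $k$ such sets. This holds for every algorithm whose offspring densities are bounded above and below. Unless the full set of objectives is such a union, almost the whole archive stays away from the Pareto front. One fixed feasible objective region can be realized so that the Pareto front, or any prescribed WPB of category $\nu\ge2$, captures the archive.

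**Index Terms:** multi-objective optimization, weak Pareto boundary, dominance-resistant solution, non-dominated archive.

## I. Introduction

A multi-objective evolutionary algorithm (MOEA) often stores every solution that no other evaluated solution dominates. This archive can contain dominance-resistant solutions (DRSs), which are nearly unimprovable in some objectives and poor in the rest [2]. They gather near the weak Pareto boundary (WPB), also called the hardly dominated boundary [3].

Zheng, Deng, and Wang [1] classify WPBs by their category $\nu$, the number of objectives that cannot be improved without a sacrifice. Assuming uniform sampling of the feasible objective region, they find that a solution at distance $\Delta$ from a WPB is dominated with probability $\Theta(\Delta^\nu)$. They conclude that larger categories hinder MOEAs more, and they also study the shape, size, and position of a WPB.

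The resistance of one solution does not tell how many such solutions are found. Moreover, algorithms sample variables rather than objective vectors. It is therefore natural to ask whether DRSs form a vanishing, a constant, or an overwhelming share of the archive, and which WPB holds them.

The closest earlier results count the non-dominated points of independent samples in the objective space. With $m$ independent continuous coordinates, the mean is $\Theta((\ln N)^{m-1})$ [4]. Planar regions are treated in [5], [6], and Baryshnikov [7] determines the possible growth rates for polytopes. Polyak and Shcherbakov [8] quantify how rarely linear images of uniform samples approach the boundary. Hamada and Ichiki [9] study problems that are strongly convex in all variables, which have no WPB. To our knowledge, the size and location of the archive have not been determined for objectives that depend on different variables. The contributions are as follows:

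- The order of the archive size, including its logarithmic factor, is expressed through the pattern of dependence of objectives on variables (Section III).
- A necessary and sufficient condition is given for the share of DRSs to vanish, and another for it to approach one (Section III).
- Test problems with identical feasible objective regions are constructed whose archives settle on different boundaries. Hence category, shape, size, and position together do not determine the outcome (Section IV).

Section II introduces the problem class and its cores. Section III states and proves the main result. Section IV presents the test problems and a repair step, and Section V concludes. The appendices prove the properties listed in Section II. Table I collects the notation.

**Table I. Notation.**

| Symbol | Description |
|---|---|
| $m,\ n,\ N$ | Numbers of objectives, variables, and evaluations |
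| $S_i,\ S(I),\ n_I$ | Variables of $f_i$; $\bigcup_{i\in I}S_i$; the size of $S(I)$ |
| $PS,\ PF$ | Pareto set and Pareto front |
| $K(z),\ V(z)$ | $\{y\in\mathbb R^n:f(y)\le z\}$ and its volume |
| $s_i$ | Slack of objective $i$ (Definition 1) |
| $\rho,\ k,\ \mathcal U$ | Core parameters (Definition 3) |
| $\mathcal A_N$ | Archive after $N$ evaluations |

## II. Preliminaries

### A. Basic Concepts

We minimize $f=(f_1,\dots,f_m)$ over $\Omega\subset\mathbb R^n$. Vector inequalities are componentwise. A solution $y$ *dominates* $x$ if $f(y)\le f(x)$ and $f(y)\ne f(x)$. A solution $x$ is *weakly Pareto-optimal* if no $y$ has $f(y)<f(x)$. We assume the following.

- **(A1)** Each $f_i$ depends only on the variables in a nonempty set $S_i$, and $\bigcup_iS_i=[n]$. As a function on $\mathbb R^{S_i}$, it is $C^2$ with Hessian eigenvalues in $[\kappa^{-1},\kappa]$.
- **(A2)** $n_I\ge|I|$ for all $I\subseteq[m]$, and some variable belongs to two objectives.
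- **(A3)** $\Omega$ is compact and convex, and its interior contains the Pareto set of $f$ on $\mathbb R^n$.

The inequalities in (A2) are necessary for $f(\Omega)$ to have positive volume, as it does in [1]. Without a shared variable, uniform sampling of a box gives the classical case [4]. By Property 1 below, every large enough box satisfies (A3).

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on the density bound $\beta$ of Section III.

### B. Weak Pareto Boundary

**Definition 1.** If $K(z)\neq\emptyset$, the *slack* of objective $i$ at $z$ is
$$s_i(z)=\max_{y\in K(z)}\bigl(z_i-f_i(y)\bigr).$$
We write $s_i(x)$ for $s_i(f(x))$. The *$\varepsilon$-type* of $x$ is $\{i:s_i(x)\le\varepsilon\}$.

Thus $s_i(x)$ is the gain available in $f_i$ at no cost to the other objectives. Minimizing $\sum_if_i$ over $K(f(y))$ shows that every $y$ is Pareto-optimal or dominated by a Pareto-optimal point. By (A3), restricting $y$ to $\Omega$ therefore does not change the slacks.

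The $0$-type of $x$ is $[m]$ exactly when $x\in PS$. By convexity, it is empty exactly when $x$ is not weakly Pareto-optimal. For any other $0$-type $I$, the vector $f(x)$ lies on the boundary $WPB_I$ of category $\nu=|I|$. This is the set $WPB_{\nu,i}$ of [1] with $I_{\nu,i}=I$.

**Property 1.** Under (A1), the Pareto set on $\mathbb R^n$ is compact, and each $s_i(x)$ is continuous in $x$.

**Property 2.** Under (A1) and the inequalities $n_I\ge|I|$, the weakly Pareto-optimal solutions form a null set.

### C. Cores

A set $T$ of variables *touches* objective $i$ if $T\cap S_i\neq\emptyset$.

**Definition 2.** $T$ is *$I$-free* if every nonempty $T'\subseteq T$ touches at least $|T'|+1$ objectives in $I$. A set $I$ with $|I|\ge2$ is *linked* if it has an $I$-free set of size $|I|-1$.

For example, $I$ is linked if its objectives have $|I|-1$ variables in common. Free sets are the independent sets of the hypergraphic matroid [10].

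**Definition 3.** The *density* of a linked set $I$ is $(|I|-1)/n_I$. Let $\rho$ be the largest density. A *core* is a linked set of density $\rho$. Cores $I,J$ are *separate* if $S(I)\cap S(J)=\emptyset$. Let $k$ be the largest number of pairwise separate cores, and let $\mathcal U$ be the family of unions of $k$ pairwise separate cores.

By (A2), $0<\rho<1$.

**Definition 4.** The problem is *nondegenerate* if every core $I$ has positive weights $\lambda_i$ such that the gradients $\nabla f_i$, $i\in I$, have rank $|I|-1$ at the minimizer of $\sum_{i\in I}\lambda_if_i$.

This says that the front of each core has full dimension somewhere.

**Property 3.** If $I\ne\emptyset$ and $T$ is $I$-free, then $|T|\le\rho n_I$. If equality holds, then $I$ is a union of pairwise separate cores $I_r$, and $|T\cap S(I_r)|=|I_r|-1$ for each $r$.

**Property 4.** If $U\in\mathcal U$ and $J\subseteq[m]\setminus U$, then $|S(J)\setminus S(U)|\ge|J|$.

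**Property 5.** For almost every $(b_i)\in\prod_i\mathbb R^{S_i}$, the problem with objectives $f_i(x)+b_i\cdot x_{S_i}$ is nondegenerate.

The use of linear perturbations in Property 5 follows [9].

## III. Size and Location of the Archive

### A. Setup and Main Result

An algorithm evaluates $X_1,X_2,\dots\in\Omega$. We assume only that, for some fixed $\beta$, the conditional density of each $X_t$ given the past lies in $[\beta^{-1},\beta]$ on $\Omega$. This covers uniform random search. It also covers any uniformly initialized MOEA that finishes reproduction by applying a Gaussian mutation of fixed step size to a feasible point, repeated until the result is feasible. Selection and crossover are arbitrary.

The archive $\mathcal A_N$ consists of the non-dominated points among $X_1,\dots,X_N$. Put
$$\alpha=\frac{2\rho}{1+\rho},\qquad M_N=N^{\alpha}(\ln N)^{k-1}.$$

**Theorem 1.** Assume (A1)–(A3).

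(a) $\mathbb E|\mathcal A_N|\le CM_N$ for $N\ge2$.

(b) Let $Y_N(\varepsilon)$ count the members of $\mathcal A_N$ whose $\varepsilon$-type is not in $\mathcal U$. For $0<\varepsilon\le1$,
$$\limsup_{N\to\infty}\mathbb EY_N(\varepsilon)/M_N\le C\varepsilon^{c}.$$
If $\mathcal U=\{[m]\}$, this limit is $0$.

(c) If the problem is nondegenerate, there is $\varepsilon_0>0$ with the following property. For every $U\in\mathcal U$ and $0<\varepsilon\le\varepsilon_0$, with probability tending to one, at least $cM_N$ members of $\mathcal A_N$ have $\varepsilon$-type $U$.

**Corollary 1.** Let the problem be nondegenerate. Then $\mathbb E|\mathcal A_N|=\Theta(M_N)$. The fraction $\pi_N(\varepsilon)$ of the archive whose objective vectors are within distance $\varepsilon$ of the $PF$ behaves as follows.

1. If $\mathcal U=\{[m]\}$, then $\pi_N(\varepsilon)\to1$ in probability for every $\varepsilon>0$.
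2. If $[m]\notin\mathcal U$, then $\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb E\pi_N(\varepsilon)=0$.
3. Otherwise, for every small $\varepsilon>0$, we have $c\le\mathbb E\pi_N(\varepsilon)\le1-c$ for all large $N$.

*Proof.* The functions $\max_is_i(x)$ and $\operatorname{dist}(f(x),PF)$ are continuous on the compact set $\Omega$ and have the same zeros. Hence each is uniformly small when the other is small enough.

By (c), $|\mathcal A_N|\ge cM_N$ with probability tending to one. Together with (a), this gives the size, and together with (b), it gives cases 1 and 2. For case 3, apply (c) to $[m]$ and to another member of $\mathcal U$. By (a) and Markov's inequality, $|\mathcal A_N|\le CM_N$ with probability at least $1/2$, which gives both bounds. ∎

We say that $WPB_U$ (or the $PF$, if $U=[m]$) *captures the archive* if the expected fraction of members with $\varepsilon$-type other than $U$ vanishes as $N\to\infty$ and then $\varepsilon\to0$. For nondegenerate problems, Theorem 1 shows that this happens exactly when $\mathcal U=\{U\}$.

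### B. Case Studies

The following problems are taken to be nondegenerate.

*1) All variables shared:* Here $[m]$ is the only core. The $PF$ captures the archive, whose size is $\Theta(N^{2(m-1)/(n+m-1)})$.

*2) Independent pairs:* Take $k$ pairs of objectives, each pair sharing two variables of its own. The size is $\Theta(N^{2/3}(\ln N)^{k-1})$.

*3) One free objective:* Let $\gamma_1,\gamma_2,\gamma_3\in\mathbb R^2$ be non-collinear, and let
$$f_i=\|u-\gamma_i\|^2+\|v_i\|^2,\qquad u\in\mathbb R^2,\quad v_1,v_2\in\mathbb R,\quad v_3\in\mathbb R^p.$$
The set $\{1,2\}$ has density $1/4$, and $\{1,2,3\}$ has density $2/(4+p)$. The other pairs are never cores. Table II gives the outcome.

**Table II. A transition in the number of private variables.**

| $p$ | Archive size | Location |
|---|---|---|
| $1,2,3$ | $\Theta(N^{4/(6+p)})$ | $PF$ |
| $4$ | $\Theta(N^{2/5})$ | Both $PF$ and $WPB_{\{1,2\}}$ |
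| $\ge5$ | $\Theta(N^{2/5})$ | $WPB_{\{1,2\}}$ |

The intuition is as follows. At resolution $\Delta$, the front of a core with $\nu$ objectives has about $\Delta^{-(\nu-1)}$ cells. Each cell has volume about $\Delta^{(n_I+\nu-1)/2}$ in the variables of the core. This equals the $\Delta^\nu$ of [1] when $n_I=\nu+1$. Equating the volume to $1/N$ gives $N^\alpha$ cells. The main task is to show that no combination of different scales in different objectives contributes more.

### C. General Analysis

#### 1) General formulation for the dominating volume

For $\lambda\in(0,\infty)^m$, let $y(\lambda)\in PS$ minimize $\sum_i\lambda_if_i$. Let $G$ be the $n\times m$ matrix with columns $g_i=\nabla f_i(y(\lambda))$. Define
$$z_i(\lambda)=f_i(y(\lambda))+\frac1{\lambda_i},\qquad a_j=\max_{i:\,j\in S_i}\lambda_i,$$
$$B_{ji}=\frac{\lambda_iG_{ji}}{\sqrt{a_j}},\qquad D=\det(\mathrm{Id}+B^{\mathsf T}B).$$
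Since $\sum_i\lambda_ig_i=0$, every row of $B$ sums to zero.

The next proposition uses the analytic center and its ellipsoid, a standard tool of interior-point methods [11].

**Proposition 1.** Under (A1), the following hold uniformly in $\lambda$.

(i) $\lambda\mapsto z(\lambda)$ is a $C^1$ bijection onto $\{z:f(y)<z\text{ for some }y\}$, and $1/\lambda_i\le s_i(z(\lambda))\le m/\lambda_i$.

(ii) $V(z(\lambda))=\Theta\bigl((D\prod_ja_j)^{-1/2}\bigr)$, and $K(z(\lambda))$ has diameter $O(\max_ja_j^{-1/2})$.

(iii) $|\det(\partial z/\partial\lambda)|=\Theta(D\prod_i\lambda_i^{-2})$.

*Proof.* (i) The function $\sum_i\ln(z_i-f_i(y))$ is strictly concave on the bounded open set $\{f<z\}$ and tends to $-\infty$ at its boundary. It therefore has exactly one critical point $y$. With $\lambda_i=1/(z_i-f_i(y))$, criticality says precisely that $y=y(\lambda)$. This gives the bijection, which is $C^1$ by the implicit function theorem.

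The point $y(\lambda)$ shows that $s_i\ge1/\lambda_i$. For $y'\in K(z)$, the terms $\lambda_i(z_i-f_i(y'))$ are nonnegative and sum to at most $m$. This gives the upper bound.

(ii) With $y=y(\lambda)$, write
$$\lambda_i\bigl(f_i(y+h)-f_i(y)\bigr)=\lambda_ig_i\cdot h+R_i,\qquad R_i=\Theta(\lambda_i\|h_{S_i}\|^2).$$
The point $y+h$ lies in $K(z(\lambda))$ exactly when all these quantities are at most $1$. In that case, summing gives $\sum_iR_i\le m$. The numbers $\lambda_ig_i\cdot h$ are at most $1$ and sum to zero, so their absolute values are at most $m$. Hence
$$Q(h):=\sum_ja_jh_j^2+\sum_i(\lambda_ig_i\cdot h)^2\le C.$$
Conversely, $Q(h)\le c$ implies $y+h\in K(z(\lambda))$. The determinant of $Q$ is $\det(\mathrm{Id}+BB^{\mathsf T})\prod_ja_j=D\prod_ja_j$, and both claims follow.

(iii) Let $H=\sum_i\lambda_i\nabla^2f_i(y)$ and $\Lambda=\operatorname{diag}(\lambda)$. Differentiating $\sum_i\lambda_i\nabla f_i(y)=0$ gives $\partial y/\partial\lambda=-H^{-1}G$. Thus
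$$-\partial z/\partial\lambda=\Lambda^{-2}+G^{\mathsf T}H^{-1}G.$$
Now use $\kappa^{-1}\operatorname{diag}(a_j)\preceq H\preceq m\kappa\operatorname{diag}(a_j)$. ∎

#### 2) A combinatorial bound on $D$

Write $\lambda_i=e^{\ell_i}$ with $\ell\in[0,\infty)^m$, and set $L_t=\{i:\ell_i>t\}$. Then
$$a(\ell):=\sum_j\ln a_j=\int_0^\infty n_{L_t}\,dt.$$
For a nonempty family $P$ of pairwise separate cores, let $\mathcal C_P$ be the cone spanned by their indicator vectors. Let $\mathcal C$ be the union of these cones.

**Proposition 2.** $D\le C\exp\bigl(\rho\,a(\ell)-c\operatorname{dist}(\ell,\mathcal C)\bigr)$.

*Proof.* By the Cauchy–Binet formula, $D$ is the sum of the squares of all minors of $B$, including the empty minor. For each variable $j$, choose an objective $\tau(j)$ that involves $j$ and has weight $a_j$. Since row $j$ of $B$ sums to zero, it equals
$$\sum_{i\ne\tau(j):\,j\in S_i}B_{ji}\,(e_i-e_{\tau(j)})^{\mathsf T}.$$
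The gradients are bounded on $PS$, so $B_{ji}^2\le Ce^{2\ell_i-\ell_{\tau(j)}}$.

Expand each minor by multilinearity in its rows. A term vanishes unless the chosen vectors $e_i-e_{\tau(j)}$ are independent, that is, unless the edges $\{i,\tau(j)\}$ form a forest. Therefore $D\le Ce^{\psi(\ell)}$, where
$$\psi(\ell)=\max_F\sum_{\{i,i'\}\in F}\bigl(\min(\ell_i,\ell_{i'})-|\ell_i-\ell_{i'}|\bigr).$$
Here $F$ ranges over the forests on $[m]$ whose edges carry distinct variables as labels, with the label of $\{i,i'\}$ in $S_i\cap S_{i'}$.

Let $F_t$ consist of the edges of $F$ inside $L_t$. Any $q\ge1$ edges of a forest cover at least $q+1$ vertices, so the labels of $F_t$ are $L_t$-free. Property 3 gives
$$\sum_{\{i,i'\}\in F}\min(\ell_i,\ell_{i'})=\int_0^\infty|F_t|\,dt\le\rho\,a(\ell).$$
Thus $\varphi:=\rho a-\psi\ge0$.

Suppose that $\varphi(\ell)=0$ and $\ell\neq0$. For a maximizing $F$, the vector $\ell$ is constant along each edge, and $|F_t|=\rho n_{L_t}$ for all small $t>0$. By Property 3, the support of $\ell$ is a union of pairwise separate cores, each spanned by a tree of $F$. Hence $\ell\in\mathcal C$.

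Finally, $[0,\infty)^m$ is a finite union of polyhedral cones on each of which $\varphi$ is linear. In such a cone, write $\ell$ as a nonnegative combination of its generators. The generators with $\varphi=0$ contribute a zero of $\varphi$, which lies in $\mathcal C$. The others contribute a vector of norm at most $C\varphi(\ell)$. So $\varphi(\ell)\ge c\operatorname{dist}(\ell,\mathcal C)$. ∎

#### 3) Upper bounds: proof of Theorem 1(a) and (b)

Multiplying $f$ by a constant, we may assume that $f_i-\min f_i\le1/2$ on $\Omega$.

*Step 1: Survival probability.* Let $\omega(x)$ be the volume of $K(f(x))\cap\Omega$. Level sets of $f$ are null, so each sample dominates a given $x$ with conditional probability at least $\omega(x)/\beta$.

Fix a Borel set $E\subseteq\Omega$ and a time $t\le N$. Apply this bound first to the samples after time $t$. Then bound the conditional density of $X_t$ by $\beta$, and apply the same bound to the earlier samples. Summing over $t$ gives
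$$\mathbb E|\mathcal A_N\cap E|\le\beta N\int_E(1-\omega(x)/\beta)^{N-1}dx.$$
The convex set $K(f(x))$ has uniformly bounded diameter. It contains a point of $PS$, and $PS$ has positive distance from $\partial\Omega$. Shrinking the set about that point by a fixed factor shows that $\omega(x)\ge cV(f(x))$. Consequently,
$$\mathbb E|\mathcal A_N\cap E|\le CN\int_Ee^{-cNV(f(x))}dx.\tag{1}$$

*Step 2: Change of variables.* By Property 2 and Proposition 1(i), for almost every $x$ we have $f(x)=z(\lambda^x)$ for a unique $\lambda^x$. Consider the box
$$\Pi_x=f(x)+\prod_i[0,1/\lambda_i^x].$$
Let $z=z(\lambda)\in\Pi_x$. The argument for Proposition 1(i) gives $1/\lambda^x_i\le s_i(z)\le2m/\lambda^x_i$. Hence
$$\lambda_i=\Theta(\lambda_i^x)=\Theta(1/s_i(x)).\tag{2}$$
Our scaling gives $s_i(z)\le1$, so $\ell_i=\ln\lambda_i\ge0$.

By convexity, the midpoint of $y(\lambda^x)$ and any point of $K(z)$ lies in $K(f(x))$. Thus $V(z)\le2^nV(f(x))$. It follows that
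$$e^{-cNV(f(x))}\le C\int_{\Pi_x}e^{-c2^{-n}NV(z)}\prod_i\lambda_i(z)\,dz.$$

Insert this in (1) and exchange the integrals. For fixed $z$, the points $x$ with $z\in\Pi_x$ lie in $K(z)$, so they have volume at most $V(z)$. By Proposition 1(iii),
$$\mathbb E|\mathcal A_N\cap E|\le C\int D\cdot NVe^{-cNV}\,d\ell.\tag{3}$$
By (2), the integral may be restricted to those $\ell\ge0$ within a bounded distance of $(\ln(1/s_i(x)))_i$ for some $x\in E$.

*Step 3: Integration.* Let $a^*=2\ln N/(1+\rho)$, so that $e^{\rho a^*}=Ne^{-(1-\rho)a^*/2}=N^\alpha$. By Propositions 1(ii) and 2, the integrand in (3) is at most
$$C\min\bigl(D,\ ND^{1/2}e^{-a(\ell)/2}\bigr)\le CN^\alpha e^{-c\operatorname{dist}(\ell,\mathcal C)-c|a(\ell)-a^*|}.$$
We bound this by a sum over the cones $\mathcal C_P$ and treat each $P=\{I_1,\dots,I_q\}$ separately.

Choose $i_r\in I_r$ and use the coordinates $t_r=\ell_{i_r}\ge0$ and $\eta$. Here $\eta_i=\ell_i-t_r$ for $i\in I_r\setminus\{i_r\}$, and $\eta_i=\ell_i$ for $i$ outside these cores. Then
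$$\operatorname{dist}(\ell,\mathcal C_P)\ge c\|\eta\|,\qquad\Bigl|a(\ell)-\sum_rn_{I_r}t_r\Bigr|\le C\|\eta\|.$$
After decreasing $c$, the contribution of $P$ is at most
$$CN^\alpha\iint e^{-c\|\eta\|-c|\sum_rn_{I_r}t_r-a^*|}\,dt\,d\eta=O\bigl(N^\alpha(\ln N)^{q-1}\bigr).\tag{4}$$
Since $q\le k$, this proves (a).

For (b), let $E$ be the set of points whose $\varepsilon$-type is not in $\mathcal U$. Families with $q<k$ contribute $o(M_N)$. For a family with $q=k$ and union $U$, each $x\in E$ falls under one of two cases.

- Some $i\notin U$ has $s_i(x)\le\varepsilon$. Then $\|\eta\|\ge\ln(1/\varepsilon)-C$. This part of (4) is at most $C\varepsilon^cM_N$.
- Some $i\in I_r$ has $s_i(x)>\varepsilon$. Then $t_r\le\ln(1/\varepsilon)+C+\|\eta\|$. For fixed $\eta$, the restricted $t$-integral is $o((\ln N)^{k-1})$. By dominated convergence, this part is $o(M_N)$.

The first case cannot occur if $U=[m]$. This proves (b). ∎

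#### 4) Lower bound: proof of Theorem 1(c)

The construction packs disjoint sublevel sets, in the spirit of the cap arguments for random polytopes in [12]. A *cell* of a core $I$ is a set $\{y\in\mathbb R^{S(I)}:f_i(y)\le z_i\text{ for all }i\in I\}$. Let $y_I^\circ\in\mathbb R^{S(I)}$ be the minimizer in Definition 4.

**Proposition 3.** Fix a neighborhood of $y_I^\circ$. For all small $\delta$, it contains $\Theta(\delta^{-\alpha})$ disjoint cells of volume $\Theta(\delta)$. As $\delta\to0$, the slacks $s_i(x)$, $i\in I$, tend to zero uniformly over all $x$ with $x_{S(I)}$ in these cells.

*Proof.* Work in the subproblem $I$, with $\nu=|I|$ and $\lambda$ in a small neighborhood of the weights in Definition 4. There $G$ has rank exactly $\nu-1$.

Apply Proposition 1 to the weights $\lambda/\Delta$, noting that $y(\lambda/\Delta)=y(\lambda)$. We have $a_j=\Theta(\Delta^{-1})$ and $D=\Theta(\Delta^{-(\nu-1)})$. So the cell $K(z(\lambda/\Delta))$ has volume $\Theta(\Delta^{(n_I+\nu-1)/2})$ and diameter $O(\sqrt\Delta)$. Its points have slacks $O(\Delta)$, and adding the other objectives cannot increase these slacks.

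On this cell, the numbers $f_i(y)-f_i(y(\lambda))$ are at most $\Delta/\lambda_i$ and have a nonnegative $\lambda$-weighted sum. They are therefore $O(\Delta)$ in absolute value. Hence two cells are disjoint if their vectors $f(y(\lambda))$ are $C\Delta$ apart.

The map $\lambda\mapsto f(y(\lambda))$ has derivative $-G^{\mathsf T}H^{-1}G$, of rank $\nu-1$. Its image thus contains $\Theta(\Delta^{-(\nu-1)})$ points that are pairwise $C\Delta$ apart. Take $\delta=\Delta^{(n_I+\nu-1)/2}$. Since $\alpha=2(\nu-1)/(n_I+\nu-1)$, the number of cells is $\Theta(\delta^{-\alpha})$. ∎

*Step 1: A base point.* Let $U$ be the union of pairwise separate cores $I_1,\dots,I_k$. Take any point whose $S(I_r)$-coordinates are $y^\circ_{I_r}$ for all $r$, and a Pareto-optimal point that equals or dominates it. The latter has the same $S(U)$-coordinates, because each $y^\circ_{I_r}$ is a unique minimizer. It lies in the interior of $\Omega$.

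If $U\ne[m]$, freeze the $S(U)$-coordinates. By Property 4, the remaining objectives and variables satisfy the hypotheses of Property 2. A small change of the remaining variables therefore gives an interior point with $s_i>0$ for all $i\notin U$.

By continuity, there is a product neighborhood $O_1\times\dots\times O_k\times O'\subset\Omega$ on which $s_i>\varepsilon_0$ for all $i\notin U$. Here $y^\circ_{I_r}\in O_r$, and $O'$ is omitted if $U=[m]$.

*Step 2: Disjoint targets.* For $0<\xi<1$ and large integers $d$, let $W_r(d)\subset O_r$ be the union of the cells from Proposition 3 with $\delta=\xi^d$. Its volume is $\Theta(\xi^{(1-\alpha)d})$. Since $\alpha<1$, we can fix $\xi$ so small that
$$W_r'(d)=W_r(d)\setminus\bigcup_{d'>d}W_r(d')$$
retains at least half of this volume. For each $r$, the sets $W'_r(d)$ are disjoint.

Fix a small $\theta>0$, and let $d$ be the least integer with $N\xi^d\le\theta$. There are $\Theta((\ln N)^{k-1})$ integer tuples $(d_1,\dots,d_k)$ with sum $d$ and all $d_r\ge d/(2k)$. Their *targets* $W'_1(d_1)\times\dots\times W'_k(d_k)\times O'$ are disjoint. For large $N$, all points of these targets have $\varepsilon$-type $U$.

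*Step 3: Counting.* Fix a tuple. A *cylinder* consists of the points of $\Omega$ whose $S(I_r)$-coordinates lie in one chosen cell of $W_r(d_r)$ for each $r$. The cylinders are disjoint and cover the target. Any point of $\Omega$ that dominates a point of a cylinder lies in the same cylinder. So a sample that is alone in its cylinder belongs to $\mathcal A_N$.

Each cylinder has volume $O(\xi^d)$. The target and the union of the cylinders both have volume $\Theta(\xi^{(1-\alpha)d})$. Put $\mu=N\xi^{(1-\alpha)d}$, which is $\Theta(N^\alpha)$ for fixed $\theta$.

A count of events differs from the sum of their conditional probabilities by a martingale. The variance of this martingale is at most the expectation of that sum. Chebyshev's inequality therefore gives the following with probability $1-O(1/\mu)$, where $c$ and $C$ do not depend on $\theta$.

- At least $c\mu$ samples hit the target.
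- At most $C\mu$ samples hit the cylinders.
- At most $C\theta\mu$ samples hit a cylinder that is already occupied.

For the third claim, stop counting once more than $C\mu$ cylinders are occupied. Until then, each step has conditional probability at most $C\mu\xi^d\le C\theta\mu/N$.

At most $2C\theta\mu$ samples thus share a cylinder with another sample. For small $\theta$, the target contains at least $c\mu/2$ members of $\mathcal A_N$. A union bound over the tuples has failure probability $O(N^{-\alpha}(\ln N)^{k-1})$, which tends to zero. Summing over the disjoint targets proves (c). ∎

## IV. Test Problems With Identical Weak Pareto Boundaries

### A. Construction

Let $\gamma_1,\dots,\gamma_m$ be the vertices of a simplex in $\mathbb R^{m-1}$, contained in the interior of a closed ball $\Omega_0$. For positive integers $p_1,\dots,p_m$, define
$$f_i=\|u-\gamma_i\|^2+\|v_i\|^2,\qquad u\in\Omega_0,\quad v_i\in\mathbb R^{p_i},\quad\|v_i\|\le1.\tag{5}$$
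Each $\|v_i\|^2$ ranges over $[0,1]$, so the feasible objective region does not depend on the $p_i$.

Every $WPB_I$ with $\emptyset\ne I\subsetneq[m]$ is nonempty. To see this, place $u$ in the relative interior of the face indexed by $I$, and let $v_i=0$ exactly for $i\in I$.

**Corollary 2.** Let $I\subseteq[m]$ have $\nu\ge2$ elements. In (5), set $p_i=1$ for $i\in I$ and $p_i=m+2$ otherwise. Then $WPB_I$ (or the $PF$, if $I=[m]$) captures the archive, and
$$\mathbb E|\mathcal A_N|=\Theta\bigl(N^{2(\nu-1)/(m+2\nu-2)}\bigr).$$

*Proof.* The Pareto set consists of the simplex with all $v_i=0$, and (A1)–(A3) hold. The $m-1$ common variables make every set of two or more objectives linked. Affine independence of the $\gamma_i$ gives nondegeneracy.

The density of $I$ is $\rho_I=(\nu-1)/(m-1+\nu)$, which is at least $1/(m+1)$. For any nonempty $J$,
$$|J|-1-\rho_In_J=-(1-\rho_I)|I\setminus J|-\bigl((m+2)\rho_I-1\bigr)|J\setminus I|.$$
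This is negative unless $J=I$. So $I$ is the only core, and Theorem 1 applies. ∎

In particular, a WPB of category $2$ can capture the archive while all larger categories are present. A WPB of category $1$ never does so for a nondegenerate problem, since every core has at least two objectives.

### B. Repair by Partial Mutation

No selection rule changes Theorem 1, but a mutation that leaves some variables untouched falls outside its sampling model. Consider the following step. Resample each variable independently with probability $1/n$, uniformly from its range in a box containing $\Omega$. Accept the result if it is feasible and dominates the current solution.

**Proposition 4.** For every $\varepsilon>0$, the expected number of steps needed to reach $\max_is_i\le\varepsilon$ is bounded uniformly over starting points in $\Omega$.

*Proof.* Let $\max_is_i(x)\ge\varepsilon$. Choose $y\in PS$ dominating $x$, and put $h=(y-x)/2$. Then $x+h$ is interior to $\Omega$. It strictly improves every objective touched by the support of $h$ and leaves the others unchanged. These facts persist when $x$ and the nonzero entries of $h$ are slightly perturbed.

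By compactness, whenever $\max_is_i\ge\varepsilon$, a step lowers $\sum_if_i$ by at least some $c_\varepsilon>0$ with probability at least $c_\varepsilon$. This sum is bounded and never increases, which gives the claim. ∎

Slacks do not increase under dominance. By Markov's inequality, a fixed number of such steps per member therefore repairs all but an arbitrarily small expected fraction of the archive. By Theorem 1(a), the expected cost is $O(M_N)=o(N)$ evaluations. No knowledge of the sets $S_i$ is needed.

## V. Conclusion

For generic problems whose objectives are smooth and strongly convex in their own variables, the densest linked sets of objectives determine the order of the archive size and the boundaries on which the archive settles. The share of DRSs vanishes exactly when $\mathcal U=\{[m]\}$, and it approaches one exactly when $[m]\notin\mathcal U$. The feasible objective region alone cannot distinguish these cases.

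The results are asymptotic in $N$ for fixed $m$ and $n$, and the leading constants are not determined. They do not cover Pareto sets on the boundary of $\Omega$, shrinking step sizes, or the reproduction operators and test problems used in the experiments of [1]. These are natural directions for further work.

## Appendix A. Proofs of Properties 1, 2, and 5

*Property 1.* Choose $0<R_1<\dots<R_{n+2}$ so that, for every $i$ and $q$, we have $f_i(x)>f_i(y)$ whenever $\|x_{S_i}\|_\infty>R_{q+1}$ and $\|y_{S_i}\|_\infty\le R_q$. Suppose that $\|x\|_\infty>R_{n+2}$. One of the $n+1$ intervals $(R_q,R_{q+1}]$ contains no $|x_j|$. Setting to zero all coordinates with $|x_j|>R_{q+1}$ gives a point that dominates $x$. So $PS$ is bounded.

The map $x\mapsto K(f(x))$ is locally bounded and has a closed graph, so $s_i$ is upper semicontinuous. For lower semicontinuity, let $y$ attain $s_i(x)$, and put $h=\theta(y-x)$ with $0<\theta<1$. By strict convexity, adding $h$ to $x$ strictly improves every objective touched by the support of $h$. The others are unaffected. The same holds at all $x'$ near $x$, so
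$$\liminf_{x'\to x}s_i(x')\ge f_i(x)-f_i(x+h).$$
Let $\theta\to1$. Thus $s_i$ is continuous, and $PS=\{\max_is_i=0\}$ is closed. ∎

*Property 2.* By Gordan's alternative, a weakly Pareto-optimal $x$ satisfies $\sum_i\lambda_i\nabla f_i(x)=0$ for some $\lambda\ge0$ with $\sum_i\lambda_i=1$. Let $I$ be the support of $\lambda$. Then $x_{S(I)}$ is the unique minimizer of $\sum_{i\in I}\lambda_if_i$. These minimizers form a $C^1$ image of an open simplex of dimension $|I|-1<n_I$, which is null in $\mathbb R^{S(I)}$. ∎

*Property 5.* Fix a core $I$. Let $\mathcal G$ be the linear space of $S(I)\times I$ matrices with zero row sums and with $G_{ji}=0$ for $j\notin S_i$.

We first find a member of rank $|I|-1$. Take an $I$-free set $T$ of size $|I|-1$. By Hall's theorem, $T$ can be matched to $I\setminus\{i\}$ for every $i\in I$. A generic $T\times I$ matrix with the permitted pattern therefore has all maximal minors nonzero. By Cramer's rule, it has a kernel vector with no zero entry. Multiplying its columns by these entries and adding zero rows gives the required member. Hence the matrices of smaller rank form a null subset of $\mathcal G$.

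For a perturbation $(b_i)_{i\in I}$, let $y$ minimize the sum of the perturbed objectives in $I$, and let $G\in\mathcal G$ be their gradient matrix at $y$. Then $b_{ij}=G_{ji}-\partial_jf_i(y)$. This formula defines a $C^1$ map from $\mathbb R^{S(I)}\times\mathcal G$ to $\prod_{i\in I}\mathbb R^{S_i}$, and the two spaces have the same dimension. Such a map sends null sets to null sets. So $G$ has rank $|I|-1$ for almost every perturbation. There are finitely many cores, which completes the proof. ∎

## Appendix B. Proofs of Properties 3 and 4

*Property 3.* Let $\rho^*$ be the maximum of $|T|/n_I$ over nonempty $I$ and $I$-free $T$. Then $\rho\le\rho^*<1$, because $|T|\le|I|-1<n_I$. Take any maximizing pair $(I,T)$. Write $\Gamma(T')$ for the objectives in $I$ touched by $T'$. Call a nonempty $T'\subseteq T$ *tight* if $|\Gamma(T')|=|T'|+1$.

If $T',T''$ are tight and $\Gamma(T')$ meets $\Gamma(T'')$, then $|\Gamma(T')\cap\Gamma(T'')|\ge|T'\cap T''|+1$. It follows that $T'\cup T''$ is tight. Thus the maximal tight sets $T_r$ have disjoint sets $I_r=\Gamma(T_r)$. Add every remaining objective as a singleton $I_r$ with $T_r=\emptyset$. The $I_r$ now partition $I$, and $|T_r|=|I_r|-1$.

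Let $V_r\supseteq T_r$ consist of the variables $j\in S(I)$ with $\Gamma(\{j\})\subseteq I_r$, and let $T_0=T\setminus\bigcup_rT_r$. By maximality, no $j\in S(I)\setminus T$ can be added to $T$. So either $j$ touches only one objective in $I$, or $\Gamma(\{j\})\subseteq\Gamma(T')$ for a tight $T'$. In both cases $j$ lies in some $V_r$. No $j\in T_0$ lies in $V_r$, since $T_r\cup\{j\}$ would violate freeness. Hence $S(I)$ is the disjoint union of $T_0$ and the $V_r$, and
$$|T_0|+\sum_r|T_r|=\rho^*\Bigl(|T_0|+\sum_r|V_r|\Bigr).\tag{6}$$

Suppose that $T_0\ne\emptyset$. As $\rho^*<1$, some $r$ has $|T_r|<\rho^*|V_r|$. We claim that $T\setminus T_r$ is $(I\setminus I_r)$-free. Otherwise some nonempty $T'\subseteq T\setminus T_r$ has $|\Gamma(T')\setminus I_r|\le|T'|$. Then $\Gamma(T')$ meets $I_r$, and $|\Gamma(T'\cup T_r)|\le|T'|+|T_r|+1$. So $T'\cup T_r$ is tight, contrary to the construction of $T_r$.

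This proves the claim. The new pair has ratio $(|T|-|T_r|)/(n_I-|V_r|)>\rho^*$, which is a contradiction.

Thus $T_0=\emptyset$, and the sets $S(I_r)=V_r$ are disjoint. Each $T_r$ is $I_r$-free, so $|T_r|\le\rho^*|V_r|$, and (6) forces equality. Every $I_r$ is therefore linked with density $\rho^*$. Hence $\rho^*=\rho$, and both assertions follow. ∎

*Property 4.* Let $T_U$ be the union of free sets witnessing that the $k$ cores of $U$ are linked. Then $T_U$ is $U$-free, and $|T_U|=|U|-k=\rho n_U$.

Suppose that $J$ is a minimal counterexample, and put $T_J=S(J)\setminus S(U)$, so that $|T_J|\le|J|-1$. Let a nonempty $T'\subseteq T_J$ touch $q$ objectives of $J$. Applying minimality to the untouched objectives gives
$$|J|-q\le|T_J|-|T'|\le|J|-1-|T'|.$$
So $T_J$ is $J$-free, and consequently $T_U\cup T_J$ is $(U\cup J)$-free. Property 3 gives $\rho n_U+|T_J|\le\rho(n_U+|T_J|)$. Hence $T_J=\emptyset$, and equality holds.

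By Property 3 again, $U\cup J$ is a union of $|U|+|J|-|T_U|=k+|J|$ pairwise separate cores. This contradicts the definition of $k$. ∎
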